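# Sharp rank estimates for quasi-periodic elliptic problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Dirichlet problem $-\mathrm{div}(a\nabla u)=f$ in a cube, where $f$ and the uniformly positive scalar coefficient $a$ are finite sums of products of univariate functions. The factors of $a$ are quasi-periodic, with finitely many frequencies and with profiles that are Hölder continuous on each of finitely many boxes. We prove that $u$ is approximated with accuracy $\delta$ in the energy norm by a function of separation rank
$$\exp\big(C\log(1/\delta)/\log\log(1/\delta)\big),$$
where $C$ does not depend on the frequencies. No scale separation, Diophantine condition or smallness of the contrast is required. Among estimates that are uniform in the frequencies, this one is optimal up to the value of $C$. It is attained in two dimensions by coefficients $1+a_1(x_1)a_2(x_2)$ with two frequencies and profiles of any prescribed finite smoothness. Thus the ranks grow more slowly than every power of $1/\delta$, but a uniform polylogarithmic bound is false. Given the one-dimensional finite element matrices, a truncated iteration on an $n^d$ grid reaches the discretization error plus any fixed power of $1/n$, up to a constant factor, in $n^{1+o(1)}$ operations.

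## 1. Introduction

Many heterogeneous media are far too detailed to be resolved on a full grid, although they are described by a few functions of one variable. Typical examples are

1. lattices of rectangular inclusions with a large but finite number of cells;
2. such lattices with slow modulations or a few defects;
3. superpositions of lattices with different, possibly incommensurate, periods.

Khoromskij and Repin [13] proposed to treat these structures by a preconditioned iteration in which all functions are stored in separated form. The aim is to solve a $d$-dimensional problem at about the cost of a one-dimensional one. This is possible only if the solution has accurate approximations of low rank, however small the periods are. In [13] that property is assumed and is supported by computed singular values. In the present paper we determine the rank that is really needed.

The problem is
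$$-\mathrm{div}(a\nabla u)=f\quad\text{in }\Omega=(0,1)^d,\qquad u\in H^1_0(\Omega),\qquad d\ge2, \tag{1.1}$$
with real data
$$a=\sum_{s=1}^R\prod_{j=1}^d a_{sj}(x_j)\ge\lambda_\ominus>0,\qquad f=\sum_{s=1}^R\prod_{j=1}^d f_{sj}(x_j),\qquad \|f_{sj}\|\le1. \tag{1.2}$$
Here $\|\cdot\|$ is the $L^2$ norm. Let $\mathbb T=\mathbb R/\mathbb Z$ and $0<\alpha\le 1$. We assume that each factor of $a$ has the form
$$a_{sj}(t)=\Phi(\omega_1t,\dots,\omega_mt),\qquad \omega_1,\dots,\omega_m\ge1, \tag{1.3}$$
where the frequencies and the profile $\Phi$ may depend on $s$ and $j$. The profile is piecewise Hölder in the following sense: $\mathbb T^m$ is divided into at most $J$ boxes (products of arcs), and on each box $\Phi$ coincides with a function whose $C^\alpha(\mathbb T^m)$ norm is at most $J$. The frequencies are otherwise arbitrary. Modulations and defects correspond to the frequency $1$, so all three examples are included.

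Let $r(\delta)$ be the least $r$ such that $\|\nabla(u-v)\|\le\delta$ for some
$$v=\sum_{i=1}^r\prod_{j=1}^d v_{ij}(x_j),\qquad v_{ij}\in H^1_0(0,1).$$
Throughout, $\ell=\log(1/\delta)$. In Sections 2 and 3 we prove that, under (1.2) and (1.3) and for small $\delta$,
$$r(\delta)\le\exp\Big(C\,\frac{\ell}{\log\ell}\Big), \tag{1.4}$$
with $C$ independent of the frequencies (Theorem 3.1). For $d=2$, the singular values of $u$ therefore decay faster than any power, although $\nabla u$ may be discontinuous.

In general terms, the reason is as follows. About $\ell$ steps of the iteration are needed. If each step multiplies the rank by a constant, one obtains only a power of $1/\delta$. However, a long sequence of steps that involves only low harmonics of the profiles increases the rank polynomially in the number of harmonics. The steps that involve high harmonics are small, and their smallness multiplies. Hence every significant term of the iteration can be cut at a few places into inexpensive pieces. Choosing the boundary between low and high harmonics separately for each term gains the factor $\log\ell$.

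It is useful to compare (1.4) with earlier results. For Laplace-like operators, polylogarithmic ranks follow from exponential sums [6, 8, 4]. Separability for piecewise constant coefficients was studied in [5]. For general operators of low Kronecker rank, Kressner and Uschmajew [15] compared the convergence of an iteration with its rank growth and obtained algebraic decay. Estimates based on finite Sobolev regularity are also algebraic (see [9]). Subexponential rank growth is known for nearest neighbour operators with finite local dimensions [1, 7], and our choice of a sparse set of cuts is similar in spirit to [1]. For the quantized tensor train format, polylogarithmic bounds were obtained in [12] for analytic data with separated scales, by way of the multiscale limit; see [11] for recent computations. To our knowledge, no superalgebraic estimate was available under (1.2) and (1.3).

In Section 4 we show that the unusual form of (1.4) is not an artefact of the proof. The reverse inequality holds, with another constant, for suitable coefficients $1+a_1(x_1)a_2(x_2)$ with frequencies $1/\epsilon$ and $\tau/\epsilon$, where $\tau$ is the golden ratio and $\epsilon\le\delta$ is the reciprocal of a Fibonacci number (Theorem 4.1). The profiles may have any prescribed finite smoothness. Along a sequence of $\delta$, generic even profiles of small norm have this property. Two incommensurate frequencies generate an infinite hierarchy of beats, and each new beat can be used to square the rank. The construction uses the quasi-periodic cell problem [14] and the classical formulas of reiterated and small-contrast homogenization [3, 16].

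Section 5 applies (1.4) to the finite element equations, and Section 6 collects the conclusions.

## 2. The iteration method

In Sections 2 and 3, $C$ denotes constants that depend only on $d,R,m,J,\alpha,\lambda_\ominus$, and $\delta$ is small in terms of these quantities. We put $\gamma=\min\{\alpha,1/4\}$.

### 2.1. Separation of one variable

Let $T$ be the orthogonal projection of $L^2(\Omega)^d$ onto $\nabla H^1_0(\Omega)$. Set $\lambda_\oplus=RJ^d$ and
$$B=1-\frac a{\lambda_\oplus},\qquad F=-\frac1{\lambda_\oplus}\Big(\int_0^{x_1}f\,dx_1,0,\dots,0\Big).$$
Then (1.1) reads $\nabla u=TB\nabla u+TF$, and $\|TB\|\le1-\lambda_\ominus/\lambda_\oplus<1$. Hence
$$\nabla u=\sum_{n\ge0}(TB)^nTF. \tag{2.1}$$
This is the iteration of [13], with the Laplacian as preconditioner, written for the gradient.

We write $x=x_1$, $y=(x_2,\dots,x_d)$ and regard vector fields as functions of $x$ with values in $H=L^2((0,1)^{d-1})^d$. Let $\chi$ be the indicator of $[0,\frac12)+\mathbb Z$. The indicator of an arc of length at most $\frac12$ is a product of two shifts of $\chi$. Therefore, after increasing $R$ and $m$ and repeating frequencies, we have
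$$B=\sum_{s=1}^Rg_s(x)h_s(y),\qquad g_s(x)=\Phi_s(\omega x)\prod_{c\in e_s}\chi(\omega_cx+\vartheta_c). \tag{2.2}$$
Here $\omega=(\omega_1,\dots,\omega_m)$, $e_s\subset\{1,\dots,m\}$, and $\|\Phi_s\|_{C^\alpha(\mathbb T^m)}+\|h_s\|_\infty\le C$. The field $F$ is a sum of at most $R$ products of a function of $x$ and an element of $H$, and its norm in $H^1(0,1;H)$ is at most $C$.

Let $\varphi_j$ be the normalized Dirichlet eigenfunctions of $-\Delta_y$, with eigenvalues $\lambda_j^2$, $\lambda_j\ge\pi$. The vectors $(\varphi_j,0)$ and $(0,\nabla\varphi_j/\lambda_j)$ are orthonormal in $H$. With respect to these pairs $T$ is block diagonal, and it vanishes on their orthogonal complement. The $j$th block is the projection $T_\lambda$ onto $\{(v',\lambda v):v\in H^1_0(0,1)\}$, where $\lambda=\lambda_j$. On the span of $(\cos\xi x,0)$ and $(0,\sin\xi x)$, $\xi\in\pi\mathbb N$, it has the matrix
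$$\frac1{\xi^2+\lambda^2}\begin{pmatrix}\xi^2&\xi\lambda\\ \xi\lambda&\lambda^2\end{pmatrix}, \tag{2.3}$$
and it annihilates $(1,0)$. Equivalently,
$$T_\lambda=\begin{pmatrix}1&0\\0&0\end{pmatrix}+\begin{pmatrix}-\lambda^2G^N_\lambda&\lambda\partial_xG^D_\lambda\\ \lambda\partial_{x'}G^D_\lambda&\lambda^2G^D_\lambda\end{pmatrix}, \tag{2.4}$$
where the second matrix is an integral kernel built from the Dirichlet and Neumann Green functions
$$G_\lambda^{D,N}(x,x')=\frac{e^{-\lambda|x-x'|}+e^{-\lambda(2-|x-x'|)}\mp e^{-\lambda(x+x')}\mp e^{-\lambda(2-x-x')}}{2\lambda(1-e^{-2\lambda})}.$$
On each of the triangles $x<x'$ and $x>x'$, this kernel is a combination, with bounded matrix coefficients, of the functions $\lambda e^{-\lambda L}$, where
$$L\in\{|x-x'|,\ \ 2-|x-x'|,\ \ x+x',\ \ 2-x-x'\}. \tag{2.5}$$
Each $L$ is at least $|x-x'|$. It is also a combination, with coefficients in $\{0,1,2\}$, of the three gaps into which $x$ and $x'$ divide $[0,1]$.

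Jumps will be controlled by weights. Put $\omega_0=1$, $\vartheta_0=0$ and
$$w_c(x)=\mathrm{dist}\big(\omega_cx+\vartheta_c,\tfrac12\mathbb Z\big)^{-1/2}\quad(0\le c\le m),\qquad \|v\|_w^2=\int_0^1\|v(x)\|_H^2\,w\,dx.$$
The mean of $w_c$ over $(x-t,x+t)$ is at most $C\min\{w_c(x),1+(\omega_ct)^{-1/2}\}$. Consequently,
$$\lambda e^{-\lambda|\cdot|}*w_c\le C\min\{w_c,\ 1+(\lambda/\omega_c)^{1/2}\}.$$
Let $T'$ be a block diagonal operator such that the kernel of each block is dominated by a sum of at most two functions $C\lambda e^{-\lambda|x-x'|}$, where $\lambda$ may depend on the block. The Cauchy–Schwarz inequality, applied in each block, gives
$$\|T'v\|\le C\|v\|,\qquad\|T'v\|_{w_c}\le C\|v\|_{w_c}. \tag{2.6}$$
By (2.4), $T$ satisfies (2.6) as well. If all the $\lambda$ occurring in $T'$ are at most $2M\omega_c$, where $M\ge1$, then also
$$\|T'v\|_{w_c}\le CM^{1/4}\|v\|. \tag{2.7}$$
Finally, $\|F\|_{w_c}\le C$, since $F$ is bounded in $H$ and $\omega_c\ge1$.

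### 2.2. Selection of the simplified operator

We now replace $T$ by an operator that involves only $O(\ell)$ dyadic scales, whatever the frequencies are. Let $N=\lceil C_1\ell\rceil$ be such that the terms with $n>N$ in (2.1) contribute at most $\delta/2$. Let $K_0=\lceil e^{C_2\ell}\rceil$, with $C_2$ to be fixed, and let $\Xi$ be the set of numbers
$$\pi\Big|k_0+2\sum_{c=1}^mk_c\lfloor\omega_c\rfloor\Big|,\qquad k\in\mathbb Z^{m+1},\quad|k|_\infty\le(N+1)K_0.$$

The set $\Xi\setminus\{0\}$ is covered by $m+1$ intervals $[t,M_0t]$, where $M_0=2(m+1)!\,((N+1)K_0)^{m+1}$. Otherwise it would contain $m+2$ numbers with $\xi_{i+1}>M_0\xi_i$. By Cramer's rule, the corresponding vectors $k$ satisfy a nontrivial integer relation with coefficients at most $M_0/2$. The largest $\xi_i$ in this relation cannot be cancelled by the others, a contradiction. This counting argument is known; see [17, Lemma 3.1].

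It follows that the compact set
$$\mathcal L=[\pi,\infty)\cap\bigcup_{\xi\in\Xi\setminus\{0\}}[\xi/K_0,K_0\xi]$$
meets at most $C\ell$ dyadic intervals. It contains $\pi$. Let $\lambda_\infty=\max\mathcal L$, and let $\tilde\lambda_j$ be the largest element of $\mathcal L$ not exceeding $\lambda_j$. We define $T_\circ$ by two changes in (2.4): $\lambda_j$ is replaced by $\tilde\lambda_j$, and the entry $1$ is replaced by $\lambda_\infty^2G^N_{\lambda_\infty}$.

Suppose that $\tilde\lambda_j\ne\lambda_j$ and $\xi\in\Xi\setminus\{0\}$. Then these two numbers are both at least $K_0\xi$ or both at most $\xi/K_0$. Also $\lambda_\infty\ge K_0\xi$. Call a field *admissible* if its first component is a cosine polynomial in $x$ and the others are sine polynomials, all with frequencies in $\Xi$. From (2.3) we obtain
$$\|(T-T_\circ)v\|\le CK_0^{-1}\|v\|\qquad\text{for admissible }v. \tag{2.8}$$

To use (2.8), we smooth the data. Write $g_s(x)=G_s(\omega x)$ and $\omega'=\omega-\lfloor\omega\rfloor$. The function
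$$\Psi_s(t,\theta)=G_s\big(\mathrm{sgn}(t)(\theta+\omega't)\big),\qquad|t|<1,$$
is even on $(\mathbb R/2\mathbb Z)\times\mathbb T^m$. It equals $g_s(x)$ at the point $p=(x,\lfloor\omega\rfloor x)$. With $w=w_0+\dots+w_m$, we have
$$|\Psi_s(p+z)-\Psi_s(p)|\le C|z|^\gamma w(x)^{1/2}.$$
Indeed, for $|z|\le w(x)^{-2}/C$ no jump is crossed, and for larger $|z|$ the right-hand side is bounded below. Hence the Fejér mean of $\Psi_s$ of degree $K_0$, evaluated at $p$, is a cosine polynomial in $x$ that is bounded by $C$ and differs from $g_s$ by at most $CK_0^{-\gamma}w^{1/2}$.

Let $B'$ be obtained from (2.2) by this replacement. Let $F'$ be the partial cosine sum of $F$ of degree $K_0$, so that $\|F-F'\|\le C/K_0$. For $n\le N$, all the intermediate fields in $(TB')^nTF'$ and $(T_\circ B')^nT_\circ F'$ are admissible. Telescoping with (2.6) and (2.8) shows that the four fields
$$(TB)^nTF,\quad (TB')^nTF',\quad (T_\circ B')^nT_\circ F',\quad (T_\circ B)^nT_\circ F$$
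differ by at most $C^NK_0^{-\gamma}$. In the first and last comparisons, $B-B'$ always acts on a field built from $B$ and $F$, whose weighted norm is at most $C^N$. For large $C_2$ we arrive at
$$\Big\|\nabla u-\sum_{n\le N}(T_\circ B)^nT_\circ F\Big\|\le\delta. \tag{2.9}$$
The same bound holds for the admissible field $\sum_{n\le N}(TB')^nTF'$. Thus the part of the sine series of $u$ in $x$ with frequencies outside $\Xi$ has energy norm at most $\delta$.

We group the terms of $T_\circ$ according to the dyadic interval $[\mu,2\mu)$ that contains $\tilde\lambda_j$ or $\lambda_\infty$. This gives $T_\circ=\sum_{\mu\in\mathcal M}T^\mu$, where $\mathcal M$ consists of at most $C\ell$ powers of two. Each $T^\mu$ is a sum of at most eight operators with kernels
$$\mu\,Y^\pm e^{-\mathsf AL(x,x')}. \tag{2.10}$$
Here $L$ is from (2.5), $\pm$ is the sign of $x-x'$, and $Y^\pm,\mathsf A$ are operators in $H$ with $\|Y^\pm\|\le C$, $\mathsf A=\mathsf A^*$ and $\mu\le\mathsf A\le2\mu$. Every partial sum of the $T^\mu$ satisfies (2.6).

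## 3. Rank estimates

### 3.1. Expansion in the phases

Put $M=\ell^4$. The thresholds $M\omega_1,\dots,M\omega_m$ divide $\mathcal M$ into at most $m+1$ groups, and $T_\circ$ into the corresponding partial sums. Such a partial sum is called *$c$-short* if its scales satisfy $\mu>M\omega_c$, and *$c$-long* otherwise. A $c$-long operator satisfies (2.7).

The sum in (2.9) consists of at most $C^N$ *words*
$$W=T_0\,g_{s_1}h_{s_1}\,T_1\cdots g_{s_n}h_{s_n}\,T_nF,\qquad n\le N,$$
where each $T_i$ is one of these partial sums. A word has positions $0,\dots,n+1$. The operator $T_i$ joins positions $i$ and $i+1$, the factor $g_{s_i}h_{s_i}$ occupies position $i$, and $F$ occupies position $n+1$.

For $1\le c\le m$, a *block of colour $c$* is a maximal run of positions joined by $c$-short operators. The blocks of colour $0$ are the single positions $1,\dots,n$. Blocks of different colours are regarded as distinct. We give each block $I$ its own phase $\theta_I$, which lies in $\mathbb T$ for $c\ge1$ and in $\mathbb T^m$ for $c=0$. Let $I_c(i)$ be the block of colour $c$ containing $i$, and let $W(\theta)$ be the word in which the $i$th factor $g_{s_i}$ is replaced by
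$$g_i(x,\theta)=\Phi_{s_i}(\omega x+\theta_{I_0(i)})\prod_{c\in e_{s_i}}\chi(\omega_cx+\vartheta_c+\theta_{I_c(i)}).$$

Fix a colour $c$ and all phases of the other colours. Then $W(\theta)$ is an ordered product of factors $Z_I(\theta_I)$, one for each block of colour $c$, and
$$\|Z_I(\theta_I)\|\le C^{|I|},\qquad\|Z_I(\theta_I)-Z_I(0)\|\le C^{|I|}M^{1/4}|\theta_I|^\gamma. \tag{3.1}$$
For $c=0$ this follows from Hölder continuity. For $c\ge1$, we include in $Z_I$ the $c$-long operator to the right of $I$, or the field $F$ if $I$ is the last block. We then telescope over the positions of $I$, using
$$|\chi(\omega_cx+\vartheta_c+\theta)-\chi(\omega_cx+\vartheta_c)|\le|\theta|^{1/4}w_c(x)^{1/2}.$$
The factors to the right of this difference are bounded in $\|\cdot\|_{w_c}$ by (2.6), and the last of them is controlled by (2.7) or by $\|F\|_{w_c}\le C$. This proves (3.1).

Let $\mathsf F_k$ be the Fejér kernel of degree $\lceil e^{k\sqrt\ell}\rceil$ on $\mathbb T$ or $\mathbb T^m$. Set $\mathsf D_0=\mathsf F_1$ and $\mathsf D_k=\mathsf F_{k+1}-\mathsf F_k$ for $k\ge1$. For a family $\mathbf k=(k_I)$ of nonnegative *levels*, define
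$$W_{\mathbf k}=\int W(\theta)\prod_I\mathsf D_{k_I}(\theta_I)\,d\theta,\qquad|\mathbf k|=\sum_Ik_I.$$
For $k\ge1$, the kernel $\mathsf D_k$ has mean zero and $\int|\mathsf D_k||\theta|^\gamma\le Ce^{-\gamma k\sqrt\ell}$. Since $M^{1/4}=\ell$, (3.1) gives
$$\Big\|\int Z_I\mathsf D_k\Big\|\le C^{|I|}e^{-\gamma k\sqrt\ell/2}\qquad(k\ge0).$$
We apply this to the colour with the largest sum of levels, and use $\int|\mathsf D_k|\le2$ for the other colours. The result is
$$\|W_{\mathbf k}\|\le C^N\exp\Big(-\frac{\gamma\sqrt\ell\,|\mathbf k|}{2m+2}\Big). \tag{3.2}$$
By (3.1), $W(\theta)$ is continuous at $0$, so its Fejér means converge to $W$. Hence $W=\sum_{\mathbf k}W_{\mathbf k}$. There are at most $CN$ blocks. By (3.2), for a large constant $C_3$, the terms with $|\mathbf k|>C_3\sqrt\ell$ contribute at most $\delta$ to the sum of all words. We discard them.

For a remaining term, let $p(k)$ be the number of blocks with $k_I\ge k$. We have
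$$\sum_{k\ge1}p(k)=|\mathbf k|\le C_3\sqrt\ell,\qquad\sum_{1\le k\le\ell^{1/4}}\frac1k\ge\frac14\log\ell.$$
Therefore there is an integer $k_*$ such that
$$1\le k_*\le\ell^{1/4},\qquad p(k_*)\le\frac{4C_3\sqrt\ell}{k_*\log\ell}. \tag{3.3}$$
We *mark* the positions $0$ and $n+1$, and the first position of each block with $k_I\ge k_*$. A block of any colour is *open* if it contains a marked position, and *closed* otherwise. For a closed block, $\mathsf D_{k_I}$ has degree at most $K=\lceil e^{k_*\sqrt\ell}\rceil$. Put
$$Q_*=(m+1)\Big(\frac{4C_3\sqrt\ell}{k_*\log\ell}+2\Big).$$
The number of marked positions and open blocks of colours $c\ge1$ together is at most $Q_*$, and
$$Q_*\log K\le\frac{C\ell}{\log\ell},\qquad K\ge e^{\sqrt\ell}. \tag{3.4}$$

### 3.2. Reduction to a few variables

We split every $T_i$ into the kernels (2.10). Then $W_{\mathbf k}(x_0)$ is a sum of at most $(C\ell)^{N+1}$ integrals
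$$\int\mathcal K(x_0,\dots,x_{n+1})\,F(x_{n+1})\prod_{i=1}^ng_i(x_i,\theta)\prod_I\mathsf D_{k_I}(\theta_I)\,d\theta\,dx_1\cdots dx_{n+1}. \tag{3.5}$$
The operator $\mathcal K$ is the ordered product of the kernels $\mu_iY_i^\pm e^{-\mathsf A_iL_i}$, $L_i=L_i(x_i,x_{i+1})$, and of the multipliers $h_{s_i}$. Thus
$$\|\mathcal K\|\le C^N\mu_0\cdots\mu_n\,e^{-S},\qquad S=\sum_i\mu_iL_i\ge\sum_i\mu_i|x_i-x_{i+1}|.$$

The total number of integrals, over all words and levels, is at most $e^{C\ell\log\ell}$. The kernel $\mu e^{-\mu|x-x'|/4}$ defines an operator of norm at most $8$. We first integrate over the phases of the closed blocks. After that, any error in the factor multiplying $F(x_{n+1})\prod_{I\text{ open}}\mathsf D_{k_I}$ that is bounded by
$$C^Ne^{-\ell^3/C}\mu_0\cdots\mu_n\,e^{-S/4} \tag{3.6}$$
is negligible: its total contribution is $o(\delta)$. We make two such errors.

*The jumps.* Let $\mathcal G$ be the set where $\omega_c|x_i-x_{i+1}|<1/(4N+4)$ for all $c\ge1$ and all $c$-short $T_i$. Outside $\mathcal G$ we have $S\ge M/(4N+4)\ge\ell^3/C$. On $\mathcal G$, the variables of a block of colour $c$ lie in an interval shorter than $1/(4\omega_c)$. The blocks contribute as follows.

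(a) A closed block $\{i\}$ of colour $0$ gives a bounded trigonometric polynomial of degree at most $K$ in $\omega x_i$.

(b) Let $I$ be a closed block of colour $c\ge1$. Let $\underline x$ and $\overline x$ be the least and the greatest of the $x_i$ with $i\in I$ and $c\in e_{s_i}$. If there are no such $i$, the block gives a constant. Otherwise, on $\mathcal G$, it gives
$$\int_{-\omega_c\underline x-\vartheta_c}^{1/2-\omega_c\overline x-\vartheta_c}\mathsf D_{k_I}(\theta)\,d\theta.$$
This is a linear combination of $1$, $\underline x$, $\overline x$, $e^{2\pi ik\omega_c\underline x}$ and $e^{2\pi ik\omega_c\overline x}$ with $|k|\le K$. It is bounded everywhere by $C(1+\omega_c(\overline x-\underline x))$.

(c) Let $I$ be an open block of colour $c\ge1$. Take the jump of $x\mapsto\chi(\omega_cx+\vartheta_c+\theta_I)$ nearest to the first marked variable of $I$. Let $\varsigma_I=\pm1$ be its direction, and let $z_I$ be the point of $[0,1]$ nearest to it. Almost everywhere on $\mathcal G$, for $i\in I$,
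$$\chi(\omega_cx_i+\vartheta_c+\theta_I)=\mathbf 1_{\{\varsigma_I(x_i-z_I)>0\}}.$$

We use the expressions in (b), and those in (c) at the unmarked positions, outside $\mathcal G$ as well. The resulting scalar factor is bounded by $C^Ne^{mS/M}\le C^Ne^{S/4}$. Hence the error has the form (3.6).

We call the marked $x_i$ and the $z_I$ the *outer variables*. Their number $Q$ is at most $Q_*$. The open phases now enter only through $z_I$, $\varsigma_I$, the kernels $\mathsf D_{k_I}$, and the factors $g_i$ at marked positions.

*The exponentials.* Fix an ordering of all the points $x_i$ and $z_I$. Let $t=(t_g)$ be the gaps into which they divide $[0,1]$. Each $L_i$ is a combination of the $t_g$ with coefficients in $\{0,1,2\}$, so that $S=\sigma\cdot t$ with $\sigma_g\ge0$.

Let $\bar\sigma_g$ be the power of two in $[2\sigma_g,4\sigma_g)$, with $\bar\sigma_g=0$ if $\sigma_g=0$. A nonzero $\sigma_g$ lies in $[\mu,2(N+1)\mu]$ for some $\mu\in\mathcal M$. Hence all the $\bar\sigma_g$ belong to one fixed set $\Sigma$ of at most $\ell^2$ numbers.

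Since $\|2\mu_i-\mathsf A_i\|\le\mu_i$, the homogeneous part of degree $j$ in the Taylor series of $e^{\bar\sigma\cdot t}\mathcal K$ in $t$ has norm at most
$$C^N\mu_0\cdots\mu_n\,\frac{U^j}{j!},\qquad U=(\bar\sigma-\sigma)\cdot t\le3S.$$
We keep the terms of degree less than $P=\lceil\ell^3\rceil$. This changes $\mathcal K$ by at most $C^N\mu_0\cdots\mu_n$ times
$$e^{-S-U}\sum_{j\ge P}\frac{U^j}{j!}\le(6/7)^Pe^{-S+U/6}\le(6/7)^Pe^{-S/2}.$$
After multiplication by the scalar factor, the error again has the form (3.6).

### 3.3. General estimate

Consider the modified integrand without $F$, the marked factors $g_i$ and the open kernels $\mathsf D_{k_I}$. For fixed signs $\varsigma_I$ and a fixed ordering, it is a finite sum, with operator coefficients, of products
$$\prod_gt_g^{j_g}e^{\zeta_gt_g},\qquad\sum_gj_g\le P+CN,$$
where
$$\zeta_g\in\mathcal Z=\{-\bar\sigma+2\pi i\,k\cdot\omega:\ \bar\sigma\in\Sigma,\ k\in\mathbb Z^m,\ |k|_\infty\le2NK\}.$$

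We integrate over the unmarked variables. The factors of the gaps lying between two neighbouring outer variables, or between an outer variable and an endpoint, are then convolved. Their Laplace transforms are rational functions with poles in $\mathcal Z$. By partial fractions, the convolution belongs to
$$E=\mathrm{span}\{t^je^{\zeta t}:\ j\le\ell^4,\ \zeta\in\mathcal Z\},\qquad\dim E\le K^C.$$
No new exponents appear, however long the word is.

Let $\mathcal E$ be the space of functions of the outer variables and the signs which, for each choice of signs and each ordering, belong to $E^{\otimes(Q+1)}$ as functions of the $Q+1$ gaps. Ties are broken by a fixed rule. Then
$$\dim\mathcal E\le2^QQ!\,(\dim E)^{Q+1}\le K^{CQ_*}.$$
We have shown that integration over the unmarked variables produces an element of $\mathcal E$ with operator coefficients.

The remaining operations in (3.5) are these. We substitute the values of $z_I$ and $\varsigma_I$. We multiply by the marked $g_i$, the open $\mathsf D_{k_I}$ and one of the $R$ univariate factors of $F$. We then integrate over the open phases and the marked variables other than $x_0$. This defines a linear map $\mathcal E\to L^2(0,1)$.

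The map is determined by $k_*$, $n$, the marked positions and their indices $s_i$, the open blocks and their levels, and the factor of $F$. For a given $k_*$ there are at most $\ell^{CQ_*}$ possibilities. Let $\mathcal U$ be the real span of the real and imaginary parts of all functions in the ranges of these maps. By (2.9) and (3.4),
$$\dim\mathcal U\le\exp(C\ell/\log\ell),\qquad\mathrm{dist}(\nabla u,\mathcal U\otimes H)\le3\delta. \tag{3.7}$$

It remains to pass from $\nabla u$ to $u$. Let $P_i$ and $P_i'$ be the projections onto the functions $\sin\pi kx$ and $\cos\pi kx$, respectively, with $2^i\le k<2^{i+1}$. Put
$$V_1=\bigoplus_i\big(P_i\,\mathcal U+\partial^{-1}P_i'\,\mathcal U\big)\subset H^1_0(0,1),\qquad\partial^{-1}=\int_0^x,$$
where $i$ runs over the at most $C\ell$ indices for which one of these frequencies $\pi k$ lies in $\Xi$.

The $L^2$-orthogonal projection $\Pi_1$ onto $V_1$ commutes with every $P_i$. Hence $\|\nabla\Pi_1v\|\le2\|\nabla v\|$ on $H^1_0(\Omega)$. If $(v_1,v')\in\mathcal U\otimes H$, then for the selected indices $i$
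$$\|\nabla_y(I-\Pi_1)P_iu\|\le\|P_i(\nabla_yu-v')\|,\qquad\|\partial_x(I-\Pi_1)P_iu\|\le2\|P_i'(\partial_xu-v_1)\|.$$
The other indices contribute at most $\delta$, by the observation following (2.9). Thus (3.7) gives $\|\nabla(u-\Pi_1u)\|\le C\delta$.

We repeat the construction in every direction and take $v=\Pi_1\cdots\Pi_du$. Then $\|\nabla(u-v)\|\le C\delta$. Replacing $\delta$ by $\delta/C$, we obtain the following result.

**Theorem 3.1.** *Let the data of (1.1) satisfy (1.2) and (1.3), with piecewise Hölder profiles as specified there. There are constants $C$ and $\delta_0>0$, depending only on $d,R,m,J,\alpha,\lambda_\ominus$, with the following property. For every $0<\delta\le\delta_0$ there are subspaces $V_j\subset H^1_0(0,1)$ and a function $v\in V_1\otimes\dots\otimes V_d$ such that*
$$\|\nabla(u-v)\|\le\delta,\qquad r(\delta)\le\prod_{j=1}^d\dim V_j\le\exp\Big(C\,\frac{\log(1/\delta)}{\log\log(1/\delta)}\Big).$$

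**Remark 3.2.** For $d=2$ it follows that the singular values of $u$ satisfy $\sigma_k\le Ck^{-(\log\log k)/C}$ for $k\ge3$, uniformly in the frequencies.

## 4. Sharpness of the estimate

The notation of this section is independent of Sections 2 and 3. Let $\tau=(1+\sqrt5)/2$ and $\omega=(1,\tau)$. Multiplication by the algebraic conjugate shows that
$$|k\cdot\omega|\ge\frac1{2|k|_\infty},\qquad k\in\mathbb Z^2\setminus\{0\}. \tag{4.1}$$
Fix an integer $\nu\ge1$. Let $\mathcal B$ be the complete metric space of pairs $(b,b')$ of real even functions on $\mathbb T^2$ with $C^\nu$ norms at most $1/4$. We consider (1.1) with $d=2$ and
$$a=1+b(\omega x_1/\epsilon)\,b'(\omega x_2/\epsilon),\qquad f=\sin\pi x_1\sin\pi x_2. \tag{4.2}$$
These data satisfy the assumptions of Theorem 3.1 uniformly in $\epsilon\le 1$. Primes refer to the second coordinate. Constants $C,C_1,C_2,\dots$ are absolute, and $C_\nu$ depends only on $\nu$.

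### 4.1. The cell problem

Put $\mathsf P(\xi)=\xi\xi^T/(\xi\cdot\xi)$ and $\mathsf P(0)=0$. For functions of $(\theta,\theta')\in\mathbb T^2\times\mathbb T^2$, let $\Gamma$ multiply the Fourier coefficient with index $(k,k')$ by $\mathsf P(k\cdot\omega,k'\cdot\omega)$. For a bounded function $V$ with $\|V\|_\infty\le1/9$, define the $2\times2$ matrices
$$E(V)=\sum_{j\ge0}(-\Gamma V)^jI,\qquad\mathcal H(V)=\langle VE(V)\rangle, \tag{4.3}$$
where $\langle\cdot\rangle$ is the mean. These are the corrected field and the homogenized matrix minus $I$.

If $V$ is even in $\theta$, the reflection $\theta\mapsto-\theta$ shows that $\mathcal H(V)$ is diagonal. For $(b,b')\in\mathcal B$ we write
$$I+\mathcal H(b\otimes b')=A=\mathrm{diag}(A_1,A_2).$$
The numbers $A_i$ are real, and $|A_i-1|\le1/15$.

Let $\mathcal P_K$ be the space of real even trigonometric polynomials of degree at most $K$ in each variable, with the $L^2$ norm. On it, $\|\beta\|_\infty\le3K\|\beta\|$. We say that a pair in $\mathcal B\cap\mathcal P_K^2$ has *type* $(K,r,\sigma)$ if the bilinear form
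$$h(\beta,\beta')=\partial_t\partial_{t'}\mathcal H_{11}\big((b+t\beta)\otimes(b'+t'\beta')\big)\big|_{t=t'=0}$$
on $\mathcal P_K\times\mathcal P_K$ has at least $r$ singular values not less than $\sigma$.

For every $r$, the pairs having some type $(K,r,\sigma)$ with $\sigma>0$ are dense in $\mathcal B$. To see this, take $b=b'=t\sum_{p\le r}\cos2\pi p\theta_1$. The quadratic term of (4.3) gives
$$h(\cos2\pi p\theta_1,\cos2\pi p'\theta_1')=-t^2\frac{p^2}{p^2+p'^2}+O(t^4).$$
A Cauchy matrix is nonsingular, so this $r\times r$ determinant is nonzero for small $t\ne0$. It is real analytic along the segment joining this pair to any polynomial pair in $\mathcal B$. Hence it is nonzero at points arbitrarily close to the latter pair. Polynomial pairs are dense, which proves the claim.

### 4.2. Addition of a slow scale

Let $(b,b')$ have type $(K,r,\sigma)$ with $r\ge15$ and $\sigma\le1$. Put $n=\lfloor(r-4)/2\rfloor\ge r/3$.

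We restrict $h$ to the variations along which the first derivatives of $\mathcal H$ vanish. This imposes two linear conditions on each argument and removes at most four singular values. Hence there are orthonormal families $\beta_1,\dots,\beta_{2n}$ and $\beta'_1,\dots,\beta'_{2n}$ of such variations with
$$h(\beta_p,\beta'_{p'})=\sigma_p\delta_{pp'},\qquad\sigma_p\ge\sigma. \tag{4.4}$$

We introduce slow variables $\phi,\phi'\in\mathbb T$. For $\mu\in\{1,2\}$ and $1\le i,i',p,p'\le n$, set
$$\begin{aligned}V={}&\Big(b+t\sum_{q\le n}\beta_q\cos2\pi q\phi+s\,\beta_{n+i}\cos2\pi p\phi\Big)\\ &\times\Big(b'+t'\sum_{q\le n}\beta_q'\cos2\pi\mu q\phi'+s'\beta'_{n+i'}\cos2\pi\mu p'\phi'\Big).\end{aligned} \tag{4.5}$$
For complex $t,t',s,s'$ of modulus at most $1/(72Kn)$, we have $|V|\le1/9$.

Fix an integer $N\ge1$ and put $z_0=1/(100N^2Kn)$. Fourier modes now have indices $(k,k',q,q')$. Let $\mathcal Z$ be the box $|k|_\infty,|k'|_\infty\le NK$, $|q|,|q'|\le2Nn$. For complex $|z|\le z_0$, define the multiplier $\Gamma_z$ by the symbol

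- $\mathsf P(q,q')$ if $k=k'=0$;
- $\mathsf P(k\cdot\omega+zq,\ k'\cdot\omega+zq')$ on the other modes of $\mathcal Z$;
- $\mathsf P(k\cdot\omega,\ k'\cdot\omega)$ on all remaining modes.

By (4.1), in the second case the frequency is perturbed by less than one tenth of its length. Hence $\Gamma_z$ is holomorphic in $z$ and $\|\Gamma_z\|\le2$. We define $E_z$ and $\mathcal H_z$ by (4.3) with $\Gamma_z$ in place of $\Gamma$, and form two matrices:

- $X^\mu(t,t',z)$ has rows $(i,p)$, columns $(i',p')$ and entries $\partial_s\partial_{s'}(\mathcal H_z)_{11}$ at $s=s'=0$.
- $Y(t,t',z)$ has rows $p$ and columns $p'$. Its entries are the Fourier coefficients of $(E_z)_{11}$ at $(0,0,p,p')$, for $\mu=1$ and $s=s'=0$.

They are holomorphic, and by Cauchy's estimate their norms are at most $CK^2n^4$.

*Values at $z=0$.* Let $W(\phi,\phi')=\mathcal H(V(\cdot,\cdot,\phi,\phi'))$. Let $E^s(W)$ be the series (4.3) for the matrix $W$ and the multiplier $\mathsf P(q,q')$. Then
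$$E_0(V)=E(V)E^s(W),\qquad\mathcal H_0(V)=\langle WE^s(W)\rangle,$$
as one checks by substitution into the equation $E_0+\Gamma_0VE_0=I$. The mean of $E(V)$ in $(\theta,\theta')$ is $I$.

Write $W=A-I+w$, and let $\Gamma^*$ have the symbol $\xi\xi^T/(\xi\cdot A\xi)$ at $\xi=(q,q')\ne0$ and the symbol $0$ at $\xi=0$. The equation for $E^s$ is equivalent to $E^s=I-\Gamma^*wE^s$. Therefore
$$E^s=I-\Gamma^*w+O(|w|^2),\qquad\mathcal H_0=A-I+\langle w\rangle-\langle w\Gamma^*w\rangle+O(|w|^3). \tag{4.6}$$

The matrix $w$ is diagonal and has no terms linear in $t,t',s,s'$. By (4.4), the coefficients of $ts'$ and $st'$ in $w_{11}$ vanish. The coefficients of $tt'$ and $ss'$ are, respectively,
$$\sum_{q\le n}\sigma_q\cos2\pi q\phi\cos2\pi\mu q\phi'\qquad\text{and}\qquad\sigma_{n+i}\delta_{ii'}\cos2\pi p\phi\cos2\pi\mu p'\phi'.$$
The coefficient of $ts$ depends only on $\phi$, and that of $t's'$ only on $\phi'$. Their pairing in $\langle w\Gamma^*w\rangle$ is therefore zero. Finally, $\langle w\rangle$ does not depend on $\mu$. Thus (4.6) yields
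$$\partial_t\partial_{t'}(X^1-X^2)(0)=-\frac12\Big(\frac1{A_1+A_2}-\frac1{A_1+4A_2}\Big)\,\mathrm{diag}(\sigma_p\sigma_{n+i}),$$
$$\partial_t\partial_{t'}Y(0)=-\frac{\mathrm{diag}(\sigma_p)}{4(A_1+A_2)}. \tag{4.7}$$
These matrices have orders $n^2$ and $n$, and all their singular values are at least $\sigma^2/10$. The first formula is the squaring of the rank.

*Values at $z=\kappa\cdot\omega$.* Let $\kappa\in\mathbb Z^2\setminus\{0\}$ and $z=\kappa\cdot\omega$, with $|z|\le z_0$. Substitute $\phi=\kappa\cdot\theta$ and $\phi'=\kappa\cdot\theta'$. For real $t,t'$ and $s=s'=0$, (4.5) becomes a product $\tilde b\otimes\tilde b'$ of even polynomials on $\mathbb T^2$.

By (4.1), the map $(k,k',q,q')\mapsto(k+q\kappa,k'+q'\kappa)$ is injective on $\mathcal Z$. It carries $\Gamma_z$ to $\Gamma$ there. Hence the first $N$ terms of the corresponding series (4.3) agree. Up to errors of norm $CK^2n^42^{-N}$, we conclude the following.

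- $X^\mu(t,t',z)$ is the matrix of the form $h$ of the pair $(\tilde b,\tilde b')$ on two orthogonal families of even polynomials of norm $1/\sqrt2$.
- $Y(t,t',z)$ is a submatrix of the matrix of Fourier coefficients of $E_{11}(\tilde b\otimes\tilde b')$.

*Extrapolation.* Let $\Psi$ be a holomorphic matrix function with $\|\Psi\|\le M$ on the unit polydisc of $\mathbb C^3$. Let $P\ge2$ be an integer and $P\eta\le1/2$. Tensor product Lagrange interpolation gives
$$\Big\|\partial_1\partial_2\Psi(0)-\sum_{\mathbf j\in\{1,\dots,P\}^3}c_{\mathbf j}\Psi(\eta\mathbf j)\Big\|\le\eta^{-2}C^PM(P\eta)^P,\qquad\sum|c_{\mathbf j}|\le\eta^{-2}C^P. \tag{4.8}$$
Indeed, the Lagrange polynomials for the nodes $1,\dots,P$ satisfy $|l_j(0)|=\binom Pj$ and $|l_j'(0)|\le P\binom Pj$. The formula is exact for monomials of degree less than $P$ in each variable. The rest of the Taylor series is at most $24M(P\eta)^P$ at the nodes.

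Take $N=\lceil P\log_2(1/\eta)\rceil$. By Dirichlet's theorem there is $\kappa_*$ such that $z_*=\kappa_*\cdot\omega$ satisfies
$$0<|z_*|\le\eta z_0,\qquad|\kappa_*|_\infty\le C/(\eta z_0).$$
Choose an integer $\tilde K\ge72Kn+2nP|\kappa_*|_\infty$, and put
$$\rho=\tilde K^{-\nu-2},\qquad\tilde\sigma=\rho^2\sigma^2\eta^2C_1^{-P}.$$
We apply (4.8) to $X^1-X^2$ and to $Y$, evaluated at $(\rho\zeta_1,\rho\zeta_2,z_*\zeta_3/\eta)$.

Every node corresponds to $\kappa=j_3\kappa_*$ and to real $t,t'\in(0,\rho]$. By Bernstein's inequality, it gives for each $\mu$ a pair in $\mathcal P_{\tilde K}^2$ within $C_\nu/\tilde K$ of $(b,b')$ in $C^\nu$. Suppose that these pairs lie in $\mathcal B$ and that
$$K^2n^4(P\eta)^P\le\tilde\sigma. \tag{4.9}$$
If the absolute constant $C_1$ is large enough, then:

**(I)** one of these pairs has type $(\tilde K,\lceil n^2/(2P^3)\rceil,\tilde\sigma)$;

**(II)** for one of these pairs, the kernel $E_{11}(\theta,\theta')$ has at least $n/P^3$ singular values not less than $\tilde\sigma$.

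Indeed, suppose that (I) fails. Then each of the $2P^3$ matrices $X^\mu$ at the nodes is within $C\tilde\sigma$ of a matrix of rank less than $n^2/(2P^3)$. By (4.8), the matrix $\rho^2\partial_t\partial_{t'}(X^1-X^2)(0)$ is within $\eta^{-2}C^P\tilde\sigma=\rho^2\sigma^2(C/C_1)^P$ of a singular matrix. This contradicts (4.7). The same argument applied to $Y$ proves (II).

### 4.3. The recursion

Let $P_0$ be a large integer depending only on $\nu$, and set
$$P_j=2^jP_0,\qquad r_j=144P_0^3\,8^j\,2^{2^j}.$$
Then $r_{j+1}=r_j^2/(18P_j^3)$ and $r_j/(3P_j^3)\ge2^{2^j}$.

Let $\mathcal O$ be a nonempty open subset of $\mathcal B$. By Section 4.1, it contains an interior point of $\mathcal B$ of some type $(K_0,r_0,\sigma_0)$ with $\sigma_0\le1$. Choose $y$ large, in particular so that $K_0,r_0,1/\sigma_0\le e^y$. Put $y_j=y+2^j$.

We apply (I) repeatedly, with $P=P_j$ and $\eta=e^{-2y_j}$. We have $P_j\eta\le e^{-y_j}$, and the numbers $n$ and $N$ of step $j$ are at most $e^{Cy_j}$. So we may take $K_{j+1}=K_j\lceil e^{C_2y_j}\rceil$ with $C_2\ge1$, and
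$$\log K_{j+1}\le C\big((j+1)y+2^j\big).$$
The total displacement in $C^\nu$ is at most $C_\nu\sum_je^{-y_j}\le C_\nu e^{-y}$. For large $y$, all the pairs therefore remain in $\mathcal O$.

Denote by $\sigma_j$ the third entry of the type after $j$ steps. The definition of $\tilde\sigma$ reads
$$\log\frac1{\sigma_{j+1}}=2\log\frac1{\sigma_j}+2(\nu+2)\log K_{j+1}+4y_j+P_j\log C_1.$$
Dividing by $2^{j+1}$ and summing, we find
$$\log\frac1{\sigma_j}\le C\,2^j\big(\nu y+(\nu+P_0)j\big). \tag{4.10}$$
Consequently, for an absolute constant $C_3\ge1$, condition (4.9) at step $j$ follows from
$$P_0(y+2^j)\ge C_3\big(\nu y+(\nu+P_0)(j+1)\big).$$
This holds for all $j$ if we first fix $P_0\ge2C_3\nu$ and then take $y$ large. Thus the recursion continues indefinitely and gives pairs of type $(K_j,r_j,\sigma_j)$.

For $j\ge y$, we use (II) instead of (I) in the last step. Together with (4.10), this gives a constant $C_*$, depending only on $\nu$, with the following property.

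**(III)** For all sufficiently large $j$, the set $\mathcal O$ contains a pair in $\mathcal P_K^2$, with $K\le e^{C_*j2^j}$, whose kernel $E_{11}$ has at least $2^{2^j}$ singular values not less than $e^{-C_*j2^j}$.

### 4.4. The Dirichlet problem

Let $\delta$ be small, and let $j$ be the largest integer with $C_*j2^j\le\ell/4$. Then $2^j\ge\ell/(C_\nu\log\ell)$. Take the pair from (III) and put $V=b\otimes b'$. Thus $K\le\delta^{-1/4}$, and $E_{11}$ has at least $2^{2^j}$ singular values not less than $\delta^{1/4}$.

Let $\epsilon\le\delta$, where $1/\epsilon=F_l$ is a Fibonacci number. The integer vector $\bar\omega=(F_l,F_{l+1})$ satisfies $|\bar\omega-\omega/\epsilon|\le\epsilon$. For a function $Z$ on $\mathbb T^2\times\mathbb T^2$, write $\bar Z(x)=Z(\bar\omega x_1,\bar\omega x_2)$.

The coefficient $1+\bar V$ differs from (4.2) by at most $C\epsilon$. Hence the corresponding solution $\bar u$ differs from $u$ by at most $C\epsilon$ in energy. This coefficient is even and periodic in each variable. After odd reflection, on $(\mathbb R/2\mathbb Z)^2$, we have
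$$(I+\bar T\bar V)\nabla\bar u=\bar T(A\nabla u_0),\qquad u_0=\frac f{\pi^2(A_1+A_2)}, \tag{4.11}$$
where $\bar T$ is the Fourier multiplier with symbol $\mathsf P$.

Now let $N=\lceil\log_2(1/\epsilon)\rceil$, so that $\epsilon NK\le\delta^{1/2}$. Let $E^N$ be the sum of the terms of order at most $N$ in (4.3). By (4.1), for $0<|k|_\infty\le2(N+1)K$,
$$k\cdot\bar\omega=\frac{k\cdot\omega}\epsilon+O(1),\qquad|k\cdot\bar\omega|\ge\frac1{C\epsilon NK}\ge2. \tag{4.12}$$
Put $Z=VE^N$. Multiplication by $\nabla u_0$ shifts frequencies by $(\pm\pi,\pm\pi)$. Comparing symbols by means of (4.12), we get in $L^2$
$$\bar T(\bar Z\nabla u_0)=\overline{\Gamma Z}\,\nabla u_0+\bar T(\langle Z\rangle\nabla u_0)+O(\epsilon NK).$$
Here $\Gamma Z=I-E^{N+1}$ and $\langle Z\rangle=A-I+O(2^{-N})$. So $\overline{E^N}\nabla u_0$ satisfies (4.11) up to $O(\delta^{1/2})$. Since $\|\bar V\|_\infty\le1/16$,
$$\|\nabla u-\overline{E^N}\nabla u_0\|\le C\delta^{1/2}. \tag{4.13}$$

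By (4.12), the maps
$$p\mapsto\sqrt2\cos(\pi x)\,p(\bar\omega x),\qquad p\mapsto\sqrt2\sin(\pi x)\,p(\bar\omega x)$$
are isometries, with orthogonal ranges, from the trigonometric polynomials of degree at most $NK$ into $L^2(0,1)$. Apply the adjoint of the first map in $x_1$, and that of the second in $x_2$, to the first component of $\overline{E^N}\nabla u_0$. The result is $E^N_{11}/(2\pi(A_1+A_2))$. These operations increase neither norms nor ranks.

Hence, by (4.13), every $v$ of separation rank less than $2^{2^j}$ satisfies
$$\|\nabla(u-v)\|\ge\delta^{1/4}/C-C\delta^{1/2}\ge3\delta.$$
The lower bound $2\delta$ persists, for all the admitted $\epsilon$, when the profiles are changed by at most $\delta/C$ in the uniform norm. Since $\mathcal O$ was arbitrary, the pairs with this property for some $\delta<1/i$ contain an open dense subset of $\mathcal B$, for every $i$. Baire's theorem now gives the second part of the following result.

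**Theorem 4.1.** *For every integer $\nu\ge1$ there is $c_\nu>0$ with the following properties for problem (1.1), (4.2).*

*(i) For every sufficiently small $\delta$ there is a pair $(b,b')\in\mathcal B$ such that*
$$r(\delta)\ge\exp\Big(c_\nu\frac{\log(1/\delta)}{\log\log(1/\delta)}\Big) \tag{4.14}$$
*for all $\epsilon\le\delta$ whose reciprocal is a Fibonacci number.*

*(ii) For each pair in a dense $G_\delta$ subset of $\mathcal B$, there is a sequence $\delta\to0$ along which (4.14) holds for all such $\epsilon$.*

**Remark 4.2.** Let $p>0$ be fixed. Since $r(\delta)$ is monotone, Theorems 3.1 and 4.1 show that the largest rank needed in the class (4.2) for the accuracy $\epsilon^p$ is $\epsilon^{-\Theta(1/\log\log(1/\epsilon))}$, as $1/\epsilon$ runs through the Fibonacci numbers. It is not bounded by any power of $\log(1/\epsilon)$.

## 5. Low-rank solution of the discrete equation

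We return to the general assumptions and the constants of Sections 2 and 3. Let $u_h$ be the Galerkin solution with multilinear elements on a uniform grid with $n\ge3$ interior nodes in each direction, and put $e_h=\|\nabla(u-u_h)\|$. As in [13], the stiffness matrix is a sum of $dR$ Kronecker products of tridiagonal matrices. We assume that these matrices and the one-dimensional load vectors are given. We count real arithmetic operations, with the standard costs for dense QR and singular value decompositions.

The passage from a rank estimate to a cost estimate follows known lines (cf. [2]). It uses three standard facts.

1. On $[1,b]$, the function $t^{-1/2}$ is approximated with relative error $\delta$ by a sum of $O(\log^2(b/\delta))$ exponentials; see [2, 10].
2. The truncated higher-order SVD gives, up to the factor $\sqrt d$, a best Euclidean approximation with prescribed Tucker ranks [10].
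3. On a uniform grid, the tensor product $L^2$ projection onto the finite element space is bounded in $H^1_0$ independently of $n$.

We pass by the fast sine transform to the $L^2$-orthonormal eigenbasis of the discrete Laplacian. The discrete equation becomes $\mathbf A\mathbf u=\mathbf f$. The Laplacian becomes a diagonal matrix $\mathbf\Lambda$, which is a Kronecker sum of $d$ terms with entries in $[1,Cn^2]$.

By the first fact, there is a diagonal matrix $\mathbf S$ of Kronecker rank $r_S\le C\log^2(n/\delta)$ with $\|\mathbf S\mathbf\Lambda^{1/2}-I\|\le\delta$. The vector $\mathbf v=\mathbf S^{-1}\mathbf u$ solves
$$\mathbf{SAS}\,\mathbf v=\mathbf{Sf}. \tag{5.1}$$
The spectrum of this system lies in $[\lambda_\ominus/4,4\lambda_\oplus]$, and the Euclidean norm of $\mathbf v$ is equivalent to the energy norm.

Project the function given by Theorem 3.1 onto the finite element space. Its ranks do not increase. By the third fact, the result $\tilde{\mathbf u}$ is within $C(\delta+e_h)$ of $u_h$ in energy. Hence $\mathbf{\Lambda S}\tilde{\mathbf u}$ is within $C(\delta+e_h)$ of $\mathbf v$, and its Tucker ranks are at most
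$$\bar r=\big\lceil d\,r_S\exp(C\ell/\log\ell)\big\rceil.$$

Richardson's iteration for (5.1), with step $1/(4\lambda_\oplus)$, has a contraction factor $q<1$ independent of $n$. Choose $k_0$ with $(1+\sqrt d)q^{k_0}\le1/2$. Starting from zero, we repeat the following cycle: perform $k_0$ steps, then truncate to the ranks $\bar r$. By the second fact, a cycle transforms an error $e$ into an error of at most $e/2+C(\delta+e_h)$. So $O(\ell)$ cycles suffice.

All intermediate ranks are at most $C\bar r\,r_S^C$. Each cycle costs $n\log n$ times a fixed power of this number. We have proved the following.

**Theorem 5.1.** *Under the assumptions of Theorem 3.1, and with the one-dimensional matrices and load vectors given, the truncated iteration computes a finite element function $v_h$ in the Tucker format such that*
$$\|\nabla(u-v_h)\|\le C(\delta+e_h).$$
*The number of operations is at most $Cn(\log n)^C\exp(C\ell/\log\ell)$, where $C$ is independent of $n$, $\delta$ and the frequencies. For $\delta=n^{-p}$ with fixed $p>0$, this is $n^{1+O(1/\log\log n)}$.*

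## 6. Conclusions

For coefficients of finite separation rank with piecewise Hölder quasi-periodic factors, and right-hand sides of finite rank, the worst-case rank of the solution is
$$\exp\Big(\Theta\Big(\frac{\log(1/\delta)}{\log\log(1/\delta)}\Big)\Big).$$
The upper bound holds on the cube in every fixed dimension and for all frequencies. The lower bound is already attained in two dimensions, with two frequencies and one product term. This justifies the low-rank assumption of [13] for this class and gives a nearly one-dimensional cost. It also shows that the overhead in rank cannot be polylogarithmic for the whole class.

The constants depend on the dimension, the contrast and the number of frequencies. The lower bound concerns estimates that are uniform in $\epsilon$, and it uses profiles of finite smoothness. It does not exclude smaller ranks for analytic profiles or for the step coefficients used in the experiments of [13]. Nor does it concern the quantized tensor train format with interleaved coordinates. We do not know whether (1.4) is attained by step profiles with incommensurate periods.
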